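# Shells, slats and trusses: worst-case design when the tolerance is comparable to the wall thickness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of worst-case compliance plus $\ell$ times volume, under geometric errors of amplitude $m$, without linearizing in $m$. We first compute in closed form the optimal cost of a periodic plate of unrestricted variable thickness under a uniform in-plane load, for every $m$ and every Poisson ratio in $[-1/2,1/2]$. We then consider three-dimensional bodies with zero Poisson ratio, in a convex design region, under finitely many balanced and slightly smeared point and line loads. When $\ell\to\infty$ and $m\sqrt\ell$ has a finite positive limit, the worst-case problem $\Gamma$-converges to an explicit functional in which shells and trusses coexist. Stress carried by rectifiable surfaces is charged the optimal plate cost, and all other stress is charged Michell's truss cost. The lower bounds rest on a sharp inequality for divergence-free symmetric fields of arbitrary sign.

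## Contents

1. Introduction
2. Notations and the effective cost of a sheet
3. Worst-case design of a plate under thickness uncertainty
4. Worst-case design of a shape under geometric uncertainty
5. An exactly solvable test case

## 1. Introduction

No manufactured part has exactly its nominal geometry. Allaire and Dapogny [2] account for this by minimizing the worst cost among all perturbations of amplitude at most $m$, and they make the problem tractable by expanding it to first order in $m$. Such an expansion presumes that $m$ is small compared with the features of the design. Yet these features are chosen by the optimizer, and in a structure of small volume $\varepsilon$ they are of two very different sizes:

- *Walls* have thickness of order $\varepsilon$. They are efficient, because the same material works in two directions, but they lose a finite part of their stiffness when $m\sim\varepsilon$.
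- *Bars* have diameter of order $\sqrt\varepsilon$. They work in one direction only, but they are insensitive to errors of size $m\sim\varepsilon$.

When $m\sim\varepsilon$, the uncertainty therefore decides which type of structure should be built.

Two lines of research border on this question. The first concerns robust topology optimization, through eroded and dilated designs [22, 24] or through first-order approximations [2, 25]. The computations of [23] show that closed walls can be much stiffer than trusses, and that the available length scale governs which of them an optimizer returns.

The second concerns light structures with exactly known geometry. Building on [3, 15], Bouchitté [8] conjectured the limit of compliance minimization as the volume vanishes. We refer to Olbermann [20] for penalized volume, to Babadjian, Iurlano and Rindler [7] for constrained volume and zero Poisson ratio, and to [5, 13, 26] for recent developments, including general Hooke's laws. In three dimensions this limit is not Michell's truss problem [9, 18]. It is a convex problem in which walls can be split indefinitely at no cost.

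The present article identifies the limit in the regime $m\sim\varepsilon$, where such splitting has a price. For zero Poisson ratio, a convex design region, and finitely many balanced point and line loads, Theorem 7 shows that the worst-case problem $\Gamma$-converges to

$$
\mathcal E(\sigma)=\int_{\mathbb R^3\setminus S_\sigma}|\sigma|_1+\int_{S_\sigma}g(\tau)\,d\mathcal H^2 .
$$

Here $\sigma$ is a stress measure, $\tau\,\mathcal H^2\llcorner S_\sigma$ is its part carried by surfaces, and $|\cdot|_1$ is the sum of the absolute values of the principal stresses. The density $g$ is explicit and nonconvex. Its three branches correspond to a solid shell, to parallel slats tied by bars, and to a grid of bars with small plates at the crossings. To our knowledge, neither this functional nor the formula for $g$ has been derived before.

The density $g$ comes from the plate problem of [2, Section 3.3], with the bounds on the thickness removed. Theorem 2 solves its periodic version for all Poisson ratios in $[-1/2,1/2]$. Geometries of the same kind are known for multiphase composites [11, 14], where bounds exploit a pointwise sign of the determinant of the field [11, 19]. No such sign is available here. We start from Serre's Monge–Ampère argument for positive semidefinite fields [21], and remove the positivity assumption by passing to a convex envelope. The same construction, iterated in three directions, yields the Michell term.

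Section 2 introduces $g$. Section 3 treats plates and Section 4 treats three-dimensional shapes. Section 5 solves the limit problem in an example.

## 2. Notations and the effective cost of a sheet

All stresses are symmetric matrices. We write $|\cdot|$ for the Frobenius norm and $|\cdot|_\infty$ for the operator norm. On symmetric matrices, $|\cdot|_\infty$ is dual to $|\cdot|_1$. For a matrix-valued measure $\sigma$, the corresponding variation measures are $|\sigma|$ and $|\sigma|_1$. For a set, $|\cdot|$ is Lebesgue measure. A load is *balanced* if it annihilates infinitesimal rigid motions. We put $Y=(0,1)^2$, and *periodic* means $\mathbb Z^2$-periodic.

Young's modulus is $1$, and the Poisson ratio satisfies $|\nu|\le 1/2$. The complementary energy of a plane stress $\tau$ with eigenvalues $\tau_1,\tau_2$ is

$$
\rho(\tau)^2=|\tau|^2-2\nu\det\tau=(\tau_1-\nu\tau_2)^2+(1-\nu^2)\tau_2^2 .
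$$

We identify diagonal matrices with pairs of numbers.

Fix $\kappa>0$, which will be the price of a unit area of wall. For $\tau\neq0$, let $a\ge b$ be the absolute values of its eigenvalues, and set

$$
\nu'=\nu\operatorname{sgn}\det\tau,\qquad
\kappa_1=a\Big(1-\frac{a-\nu' b}{\rho(\tau)}\Big),\qquad
\kappa_2=a\Big(1-\sqrt{\tfrac{1-\nu'}2}\Big).
$$

Define $g(0)=0$ and

$$
g(\tau)=
\begin{cases}
\rho(\tau)+\kappa & \text{if }\kappa\le\kappa_1,\\[4pt]
a+\dfrac ba\Big(\sqrt{(1-\nu^2)(2\kappa a-\kappa^2)}-\nu'(a-\kappa)\Big) & \text{if }\kappa_1\le\kappa\le\kappa_2,\\[8pt]
a+b-\dfrac{b\,\kappa_2^2}{a\,\kappa} & \text{if }\kappa\ge\kappa_2 .
\end{cases}
\tag{1}
$$

In particular, $g(\tau)=\rho(\tau)=|\tau|_1$ when $\det\tau=0$.

To interpret (1), take $\tau$ diagonal and $\theta\in(0,1]^2$, and consider the periodic field given on $Y$ by

$$
\tau^\theta(x)=\operatorname{diag}\Big(\frac{\tau_1}{\theta_2}\mathbf 1_{\{x_2<\theta_2\}},\ \frac{\tau_2}{\theta_1}\mathbf 1_{\{x_1<\theta_1\}}\Big).
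\tag{2}
$$

It is divergence-free and has mean $\tau$. It is uniaxial or zero outside the rectangle $(0,\theta_1)\times(0,\theta_2)$, which we call the *gusset*. If area is charged only on the gusset, its cost is

$$
G(\tau,\theta)=(1-\theta_1)|\tau_1|+(1-\theta_2)|\tau_2|+\rho(\theta_1\tau_1,\theta_2\tau_2)+\kappa\theta_1\theta_2 .
\tag{3}
$$

When $\det\tau\ne0$, both $g$ and $G$ are unchanged if $(\tau_1,\tau_2,\nu)$ is replaced by $(|\tau_1|,|\tau_2|,\nu')$.

**Lemma 1.** *Let $\tau=\operatorname{diag}(\tau_1,\tau_2)$ with $\tau_1,\tau_2>0$. There is $\theta\in(0,1]^2$ such that the quantities*

$$
s=\Big(\frac{\tau_1}{\theta_2},\frac{\tau_2}{\theta_1}\Big),\quad n=\nabla\rho(s),\quad E=\operatorname{diag}\Big(n_1+\frac\kappa{s_1},\,n_2+\frac\kappa{s_2}\Big),\quad\lambda=\frac{\kappa}{\sqrt{s_1s_2}}
$$

*satisfy:*

*(i) $-\nu<n_i<E_i\le1$ for $i=1,2$;*

*(ii) $g(\tau)=G(\tau,\theta)=E:\tau-\kappa\theta_1\theta_2$;*

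*(iii) $E:z\le\rho(z)+2\lambda\sqrt{\det z}$ for every symmetric matrix $z\ge0$.*

*Proof.* For any $s\in(0,\infty)^2$ we have $n=(s_1-\nu s_2,\,s_2-\nu s_1)/\rho(s)$. The function $s_i\mapsto\rho(s)$ is strictly convex, with derivative $-\nu$ at $0$, so $n_i>-\nu$. The quadratic form $\rho(z)^2-(n\cdot z)^2$ on $\mathbb R^2$ is nonnegative and vanishes exactly on $\mathbb Rs$. Hence, for some $c>0$,

$$
\rho(z)^2-(n\cdot z)^2=c\,(z_1/s_1-z_2/s_2)^2 .
\tag{4}
$$

In particular $s_i^2(1-n_i^2)=c$, so that $s_i(1-n_i)=\sqrt{c(1-n_i)/(1+n_i)}$. If $s_1\ge s_2$, then $n_1\ge n_2$, and therefore $E_1\le1$ implies $E_2\le1$.

• *Choice of $\theta$.* We may assume that $\tau=(a,b)$. The function $t\mapsto a(1-\partial_1\rho(a,t))$ increases from $\kappa_1$ to $\kappa_2$ on $[b,a]$.

If $\kappa\le\kappa_1$, take $s=(a,b)$; then $\theta=(1,1)$ and $E_1\le 1$. If $\kappa_1\le\kappa\le\kappa_2$, take $s=(a,t)$, where $t$ is the point at which the above function equals $\kappa$; then $\theta_2=1$ and $E_1=1$. If $\kappa\ge\kappa_2$, take $s_1=s_2=a\kappa/\kappa_2$; then $E=I$.

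In all cases (i) holds and $(1-\theta_i)(1-E_i)=0$. Euler's identity gives

$$
\rho(\theta_1\tau_1,\theta_2\tau_2)=\sum_i\theta_i\tau_in_i=\sum_i\theta_i\tau_iE_i-2\kappa\theta_1\theta_2,
$$

whence $G(\tau,\theta)=E:\tau-\kappa\theta_1\theta_2$. In the three cases this number is $\rho(\tau)+\kappa$, $a+bn_2$ and $a+b-\kappa ab/s_1^2$. In the second case, $n_1=1-\kappa/a$ and $n_2=\sqrt{(1-\nu^2)(1-n_1^2)}-\nu n_1$. This proves (ii).

• *Proof of (iii).* If $z$ has eigenvalues $z_1,z_2$, then $E:z$ is a convex combination of $E_1z_1+E_2z_2$ and $E_1z_2+E_2z_1$. We may thus take $z$ diagonal and nonzero. With $X_i=\sqrt{z_i/s_i}$, the claim reads

$$
\rho(z)-n\cdot z\ge\kappa(X_1-X_2)^2 .
$$

The inequality $E_i\le1$ is equivalent to $\kappa(1+n_i)\le c/s_i$. Since $\rho(z)\le z_1+z_2$, it follows that

$$
0<\kappa\big(\rho(z)+n\cdot z\big)\le c\,(X_1^2+X_2^2)\le c\,(X_1+X_2)^2 .
$$

The right-hand side of (4) is $c(X_1+X_2)^2(X_1-X_2)^2$, and the claim follows. $\square$

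## 3. Worst-case design of a plate under thickness uncertainty

### 3.1. The model problem

Consider a plate in plane stress, with bounded periodic thickness $h\ge0$, under a mean stress $\tau$. The coordinate axes are principal axes of $\tau$. Holes are allowed, and no upper bound on $h$ is prescribed.

Let $\Sigma(\tau)$ be the set of periodic, locally integrable, divergence-free stresses with mean $\tau$. The compliance is

$$
\mathcal C(h)=\inf_{\sigma\in\Sigma(\tau)}\int_Y\frac{\rho(\sigma)^2}{h}\,dx,
$$

with the convention $0/0=0$. It is nonincreasing in $h$. As in [2, Proposition 5], the worst-case compliance is therefore

$$
\mathcal J(h)=\sup_{\|s\|_{L^\infty}\le m}\mathcal C\big((h+s)_+\big)=\mathcal C\big((h-m)_+\big).
$$

**Theorem 2.** *Let $|\nu|\le1/2$. For every $\kappa>0$,*

$$
\inf_{\sigma\in\Sigma(\tau)}\Big(\int_Y\rho(\sigma)\,dx+\kappa\,\big|Y\cap\{\sigma\ne0\}\big|\Big)=g(\tau)=\min_{\theta\in[0,1]^2}G(\tau,\theta).
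\tag{5}
$$

*Consequently, for all $m,\ell>0$ and with $\kappa=m\sqrt\ell/2$,*

$$
\inf_h\Big(\mathcal J(h)+\ell\int_Yh\,dx\Big)=2\sqrt\ell\;g(\tau).
\tag{6}
$$

The proof occupies the next two subsections.

### 3.2. The lower bound

We use the following theorem of Li [16], restated in [10]. If $F>0$ is smooth and periodic, and $B$ is a positive definite matrix with $\det B=\int_YF$, then there is a smooth convex $\phi$ such that $\phi-\frac12Bx\cdot x$ is periodic and $\det\nabla^2\phi=F$.

**Lemma 3.** *Let the symmetric matrix $E\le I$ and the number $\lambda>0$ satisfy the inequality of Lemma 1(iii). Let $K\subset\mathbb R^2/\mathbb Z^2$ be compact, and let $B>0$ satisfy*

$$
\det B>\lambda^2|K|,\qquad E-B>-\nu I .
$$

*Then there is a smooth $\psi$ such that $\psi-\frac12(E-B)x\cdot x$ is periodic, $-\nu I\le\nabla^2\psi\le I$ everywhere, and*

$$
\nabla^2\psi(x):z\le\rho(z)\qquad\text{for all }x\in K\text{ and all symmetric }z .
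\tag{7}
$$

*Proof.* Choose a smooth periodic $F>0$ with $\int_YF=\det B$ and $F\ge\lambda^2$ on a neighborhood $U$ of $K$. Let $\phi$ be given by Li's theorem, and put

$$
w(x)=\tfrac12(E+\nu I)x\cdot x-\phi(x).
$$

Then $\nabla^2w\le(1+\nu)I$, and $w$ is the sum of a positive definite quadratic form and a periodic function.

• *The convex envelope.* Let $\hat w$ be the convex envelope of $w$. Since $w$ is superlinear, every $x$ is a convex combination $\sum t_jx_j$ with $\hat w(x)=\sum t_jw(x_j)$. Translating all the $x_j$ by $\pm y$ gives

$$
\hat w(x+y)+\hat w(x-y)-2\hat w(x)\le(1+\nu)|y|^2 .
$$

Thus $\hat w\in C^{1,1}$ and $0\le\nabla^2\hat w\le(1+\nu)I$. Integer translations change $w$ by affine functions, and they change $\hat w$ by the same affine functions. Hence $\psi=\hat w-\frac\nu2|x|^2$ has the required periodicity and Hessian bounds.

• *Inequality (7) holds almost everywhere in $U$.* Let $x\in U$ be a point of twice differentiability, and let $e=\nabla^2\psi(x)$. Work in an eigenbasis of $e$. Deleting the off-diagonal entries of $z$ leaves $e:z$ unchanged and does not increase $\rho(z)$. We may therefore take $z=(z_1,z_2)$.

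If $z_1\ge0\ge z_2$, then $e:z\le z_1-\nu z_2\le\rho(z)$. The case $z_2\ge0\ge z_1$ is symmetric.

If $z_1,z_2\le0$, then $e:z\le\frac12|z_1+z_2|\le\rho(z)$, because $\rho(z)^2\ge\frac{1-\nu}2(z_1+z_2)^2$.

Finally, let $z\ge0$. If $\hat w(x)<w(x)$, then $\hat w$ is affine on an open segment through $x$. One eigenvalue of $e$, say $e_2$, equals $-\nu$, and again $e:z\le z_1-\nu z_2\le\rho(z)$. If $\hat w(x)=w(x)$, then $e\le E-\nabla^2\phi(x)$. The arithmetic–geometric mean inequality gives

$$
e:z\le E:z-2\sqrt{F(x)\det z}\le\rho(z).
$$

All the conditions on $\nabla^2\psi$ are convex. Mollifying $\psi$ at a scale smaller than the distance from $K$ to the complement of $U$ completes the proof. $\square$

We state the lower bound in the local form needed in Section 4.

**Proposition 4.** *Let $\sigma_j$ be stresses bounded in $L^1(Y)$. Assume that $\sigma_j$ tends to a constant $\tau$ in the sense of distributions and that $\operatorname{div}\sigma_j\to0$ in $L^1(Y)$. Then*

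$$
\liminf_{j\to\infty}\Big(\int_Y\rho(\sigma_j)\,dx+\kappa\,|\{\sigma_j\ne0\}|\Big)\ge g(\tau).
$$

*Proof.* If $\det\tau=0$, this follows from the convexity of $\rho$. Assume that $\det\tau\neq0$.

• *Test displacements.* Let $K\subset Y$ be compact and $|K|<t\le1$. We claim that there is a smooth 1-Lipschitz map $u:\mathbb R^2\to\mathbb R^2$ such that

$$
\nabla u:z\le\rho(z)\ \text{ on }K\text{ for all symmetric }z,\qquad\int_Y\tau:\nabla u\,dx\ge g(\tau)-\kappa t .
\tag{8}
$$

Suppose first that $\tau>0$, and apply Lemma 1 in an eigenbasis of $\tau$. On the broken line from $(0,0)$ through $\theta$ to $(1,1)$, choose $p$ with $p_1p_2=t$. Then $(p_1-\theta_1)(p_2-\theta_2)\ge0$. Set $B=\operatorname{diag}(\kappa p_1/s_1,\kappa p_2/s_2)$. We have $\det B=\lambda^2t$ and $E_i-B_i\ge n_i>-\nu$. Moreover,

$$
B:\tau=\kappa(p_1\theta_2+p_2\theta_1)\le\kappa t+\kappa\theta_1\theta_2 .
$$

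By Lemma 1(ii), the map $u=\nabla\psi$ from Lemma 3 satisfies (8).

In general, let $R=\operatorname{sgn}\tau$, a symmetric orthogonal matrix. Construct $\psi$ for the stress $R\tau$ and the Poisson ratio $\nu'=\nu\det R$, and take $u=R\nabla\psi$. Only the pointwise bound needs checking. The form $|M|^2-2\nu'\det M$ on $2\times2$ matrices does not increase under symmetrization. Therefore, on $K$,

$$
\nabla u:z=\nabla^2\psi:\operatorname{sym}(Rz)\le\big(|Rz|^2-2\nu'\det(Rz)\big)^{1/2}=\rho(z).
$$

• *Passage to the limit.* Choose compact sets $K_j\subset\{\sigma_j\neq0\}$ with $\int_{Y\setminus K_j}|\sigma_j|\to0$, and numbers $t_j\in(|K_j|,1]$ with $t_j-|K_j|\to0$. Let $u_j$ be given by (8), normalized by $u_j(0)=0$. Along a subsequence realizing the lower limit, $t_j\to t$ and $u_j\to u$ uniformly on $\overline Y$. For $\chi\in C_c^\infty(Y)$ with $0\le\chi\le1$,

$$
\int_Y\rho(\sigma_j)+o(1)\ge\int_Y\chi\,\sigma_j:\nabla u_j=-\int_Yu_j\cdot(\sigma_j\nabla\chi+\chi\operatorname{div}\sigma_j)\longrightarrow\int_Y\chi\,\tau:\nabla u .
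$$

As $\chi\uparrow1$, the last integral tends to $\lim_j\int_Y\tau:\nabla u_j\ge g(\tau)-\kappa t$. Since $|\{\sigma_j\ne0\}|\ge|K_j|\to t$, the result follows. $\square$

### 3.3. Optimal structures

The following definitions apply in $\mathbb R^2$ and in $\mathbb R^3$.

- A *wall* is a measure $F\,\mathcal H^2\llcorner S$, where $S$ is a convex polygon and $F$ is a constant stress whose range is parallel to $S$. Its cost is $(\rho(F)+\kappa)\mathcal H^2(S)$.
- A *bar* is a measure $\xi\,t\otimes t\,\mathcal H^1\llcorner S$, where $S$ is a segment with unit tangent $t$ and $\xi$ is affine. Its cost is $\int_S|\xi|$.
- A *frame* is a finite sum of walls and bars. Its cost is the sum of their costs.

**Lemma 5.** *A uniform load on a segment is the sum of finitely many point forces and the divergence of a frame. This frame can be chosen of arbitrarily small cost, in an arbitrarily small neighborhood of the segment.*

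*Proof.* Cut the segment into pieces of length $2\delta$. It suffices to treat each piece at cost $O(\delta^2)$. For a tangential load, use a bar whose force grows linearly along the piece.

For a normal load, we may assume that the piece is $S=\{0\}\times[-\delta,\delta]$ and that the load is $e_1\mathcal H^1\llcorner S$. Put the stress $\operatorname{diag}(1,-1)$ on the triangle with base $S$ and apex $(\delta,0)$. Its divergence has density $e_1$ on the base and $-t$ on each leg, where $t$ is the unit tangent pointing to the apex. On each leg, add the bar whose force is the arclength from the base. The total divergence is $e_1\mathcal H^1\llcorner S$ plus the point force $-2\delta e_1$ at the apex. $\square$

*Proof of Theorem 2.* Proposition 4, applied to $\sigma(jx)$, shows that the infimum in (5) is at least $g(\tau)$.

Conversely, fix $\theta\in(0,1]^2$. The field (2) consists of the gusset and at most two rectangles under uniaxial stress. Replace each of these rectangles by the triangles of Lemma 5, pointing inwards from its two loaded sides, together with bars joining opposite apexes. The change is compactly supported and divergence-free, so it has zero integral.

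We obtain a periodic divergence-free frame with mean $\tau$ and cost $G(\tau,\theta)+O(\delta)$ per cell. Mollification does not increase the integral of $\rho$, and the area of the support tends to that of the walls. Thus the infimum is at most $\min G(\tau,\cdot)$. This minimum is at most $g(\tau)$, by Lemma 1 if $\det\tau\ne0$ and by taking $\theta=0$ otherwise. This proves (5).

Where $\sigma\ne0$, a finite cost requires $h>m$, and then

$$
\frac{\rho(\sigma)^2}{h-m}+\ell h\ge2\sqrt\ell\,\big(\rho(\sigma)+\kappa\big).
$$

Equality holds for $h=m+\rho(\sigma)/\sqrt\ell$. We take $h=0$ where $\sigma=0$. The stresses constructed above are bounded, so (6) follows. $\square$

**Remark 1.** For $\tau\ne0$, the uniform thickness $\rho(\tau)/\sqrt\ell$ is optimal when $m=0$. At this design, the linearized cost of [2] is $2\sqrt\ell(\rho(\tau)+\kappa)$. This is the true optimal value exactly when $\kappa\le\kappa_1$. Indeed, if $|\tau_1|=a$, then $\partial G/\partial\theta_1=\kappa-\kappa_1$ at $\theta=(1,1)$. The threshold $\kappa_1$ tends to $0$ as the load becomes uniaxial.

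**Remark 2.** The function $g$ has linear growth and is not convex, so it is not polyconvex. Formula (5) therefore cannot be obtained by the polyconvexification used in [15].

## 4. Worst-case design of a shape under geometric uncertainty

### 4.1. The model problem

From now on the dimension is three and $\nu=0$, so that Hooke's law is the identity and $\rho=|\cdot|$. Let $D\subset\mathbb R^3$ be bounded, open and convex, and let $\mathcal U_{ad}$ be the set of its Lipschitz open subsets.

The load $f$ is balanced, and is a finite sum of point forces and of uniform loads on closed segments, all contained in $D$. Let $\varphi_r$ be a radial mollifier supported in $B(0,r)$. The load actually applied is $f_\varepsilon=f*\varphi_{\varepsilon^{3/4}}$.

For a measurable set $\omega$, let $\Sigma_\varepsilon(\omega)$ be the set of stresses $\sigma\in L^2(\mathbb R^3)$ that vanish almost everywhere outside $\omega$ and satisfy $-\operatorname{div}\sigma=f_\varepsilon$ in $\mathbb R^3$. The compliance and the worst-case compliance are

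$$
\mathcal C(\omega)=\inf_{\sigma\in\Sigma_\varepsilon(\omega)}\int|\sigma|^2dx,\qquad
\mathcal J(\Omega)=\sup_{\substack{V\in W^{1,\infty}(\mathbb R^3,\mathbb R^3)\\ \|V\|_{L^\infty}\le m}}\mathcal C\big((I+V)(\Omega)\big).
$$

This is the uncertainty model of [2, Section 4.4], with the whole boundary free. We study

$$
\inf_{\Omega\in\mathcal U_{ad}}\big(\mathcal J(\Omega)+\ell|\Omega|\big),\qquad\ell=\varepsilon^{-2},\qquad\frac m\varepsilon\to\kappa\in(0,\infty)\ \text{ as }\varepsilon\to0 .
\tag{9}
$$

The next statement is a version of [2, Proposition 12] that remains valid when erosion changes the topology.

**Proposition 6.** *For $\Omega\in\mathcal U_{ad}$, one has $\mathcal J(\Omega)=\mathcal C(\Omega^-)$, where $\Omega^-=\{x:\operatorname{dist}(x,\Omega^c)\ge m\}$.*

*Proof.* If $\operatorname{dist}(x,\Omega^c)>m$, then $y\mapsto x-V(y)$ has a fixed point in $\overline B(x,m)\subset\Omega$, by Brouwer's theorem. Hence $x\in(I+V)(\Omega)$. The set where the distance equals $m$ is negligible, so $\mathcal J(\Omega)\le\mathcal C(\Omega^-)$.

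Conversely, let $m'<m$. Cover $\{x\in\overline\Omega:\operatorname{dist}(x,\Omega^c)\le m'\}$ by finitely many balls $B(z_i,m)$ with $z_i\notin\overline\Omega$. Intersect each ball with the Voronoi cell of its center. This gives convex bodies with disjoint interiors and the same union.

In each body, expand a small homothetic copy centered at $z_i$, disjoint from $\Omega$, until it nearly fills the body. This can be done by a radial bi-Lipschitz map that fixes the boundary, and no point moves by more than $m$. Letting $m'\to m$, we obtain admissible fields $V_j$ with $|(I+V_j)(\Omega)\setminus\Omega^-|\to0$.

If $\mathcal J(\Omega)<\infty$, the corresponding optimal stresses have a weak limit point in $L^2$. It belongs to $\Sigma_\varepsilon(\Omega^-)$ and has energy at most $\mathcal J(\Omega)$. $\square$

We call $(\Omega,\sigma)$ an *admissible pair* if $\Omega\in\mathcal U_{ad}$ and $\sigma\in\Sigma_\varepsilon(\Omega^-)$. After multiplication by $\varepsilon/2$, problem (9) becomes the minimization over admissible pairs of

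$$
\mathcal E_\varepsilon(\Omega,\sigma)=\frac\varepsilon2\int|\sigma|^2dx+\frac{|\Omega|}{2\varepsilon}.
$$

### 4.2. The limit problem

Let $\mathcal M(f)$ be the set of finite stress measures supported in $\overline D$ with $-\operatorname{div}\sigma=f$ in $\mathbb R^3$. Below, *rectifiable* means countably $\mathcal H^2$-rectifiable. We refer to [4, 17] for the standard facts of geometric measure theory that we use.

For $\sigma\in\mathcal M(f)$, choose $S_\sigma$ to maximize $|\sigma|(S)$ among rectifiable Borel sets $S$ with $|\sigma|\llcorner S\ll\mathcal H^2$. The measure $\sigma\llcorner S_\sigma=\tau\,\mathcal H^2\llcorner S_\sigma$ does not depend on this choice.

If $\mu$ is a finite measure and $S$ is rectifiable, then for $\mathcal H^2$-almost every $x\in S$,

$$
r^{-2}\mu(x+r\,\cdot)\overset{*}{\rightharpoonup}\frac{d\mu}{d\mathcal H^2\llcorner S}(x)\;\mathcal H^2\llcorner P_x\qquad\text{as }r\to0,
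\tag{10}
$$

where $P_x$ is the tangent plane. For $\mu=\sigma$ and $x\notin\operatorname{supp}f$, this limit is divergence-free. Hence $\tau(x)$ annihilates the normal to $P_x$, and we regard it as a plane stress. We define

$$
\mathcal E(\sigma)=|\sigma|_1(\mathbb R^3\setminus S_\sigma)+\int_{S_\sigma}g(\tau)\,d\mathcal H^2,
$$

with $g$ given by (1) for $\nu=0$.

**Theorem 7.** *Under the assumptions of Section 4.1, and in particular $\nu=0$ and $m/\varepsilon\to\kappa\in(0,\infty)$, the following hold.*

*(i) If $(\Omega_\varepsilon,\sigma_\varepsilon)$ are admissible pairs of bounded energy, then a subsequence of $\sigma_\varepsilon$ converges weakly-$*$ to an element of $\mathcal M(f)$. Whenever $\sigma_\varepsilon\overset{*}{\rightharpoonup}\sigma$,*

$$
\liminf_{\varepsilon\to0}\mathcal E_\varepsilon(\Omega_\varepsilon,\sigma_\varepsilon)\ge\mathcal E(\sigma).
$$

*(ii) For every $\sigma\in\mathcal M(f)$, there are admissible pairs with $\sigma_\varepsilon\overset{*}{\rightharpoonup}\sigma$ and $\mathcal E_\varepsilon(\Omega_\varepsilon,\sigma_\varepsilon)\to\mathcal E(\sigma)$.*

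*(iii) The functional $\mathcal E$ attains its minimum on $\mathcal M(f)$, and*

$$
\lim_{\varepsilon\to0}\ \frac1{2\sqrt\ell}\inf_{\Omega\in\mathcal U_{ad}}\big(\mathcal J(\Omega)+\ell|\Omega|\big)=\min_{\mathcal M(f)}\mathcal E .
$$

*If the shapes $\Omega_\varepsilon$ are optimal up to $o(\sqrt\ell)$, every weak-$*$ limit point of the elastic stresses in $\Omega_\varepsilon^-$ minimizes $\mathcal E$.*

### 4.3. The lower bound

We use one structural result, due to Arroyo-Rabasa, De Philippis, Hirsch and Rindler [6, Theorem 1.3 and Section 3]. If $\sigma$ and $\operatorname{div}\sigma$ are measures, then $d\sigma/d|\sigma|$ has rank at most one, $|\sigma|$-almost everywhere, on every Borel set of zero two-dimensional integral-geometric measure. This applies to $\mathcal H^2$-null sets. By the Besicovitch–Federer theorem, it also applies to purely unrectifiable sets of sigma-finite $\mathcal H^2$ measure.

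The *content* of a set $K\subset\mathbb R^3$ is the infimum of $\sum\pi r_i^2$ over its coverings by balls of radii $r_i$. Content does not increase under 1-Lipschitz maps, and it bounds the area of every orthogonal projection onto a plane. The next lemma is in the spirit of the constructions for small planar sets in [1].

**Lemma 8.** *For every $\delta>0$ there is $t>0$ with the following property. If $K\subset\mathbb R^3$ is compact and has content less than $t$, there is a smooth map $\Phi:\mathbb R^3\to\mathbb R^3$ such that*

$$
|\Phi(x)-x|\le\delta\ \text{ on }\overline B(0,1),\qquad|\nabla\Phi|\le1+\delta\ \text{ on }K .
$$

*Proof.* Let $t<1$. Project $K$ onto the $(x_1,x_2)$-plane and reduce modulo $\mathbb Z^2$. Apply Lemma 3 with $\nu=0$, $E=I$, $\lambda=1$ and $B=\sqrt t\,I$. The map $\Psi(x)=(\nabla\psi(x_1,x_2),x_3)$ is 1-Lipschitz. On $K$,

$$
\nabla\Psi=\operatorname{diag}(H,1),\qquad H=H^T\ge0,\qquad|H|\le1 .
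\tag{11}
$$

The periodic part $v$ of $\psi$ satisfies $\partial_{ii}v\le\sqrt t$, hence $|\partial_iv|\le\sqrt t$. Therefore $|\Psi(x)-x|\le\sqrt t\,(|x|+2)$.

The set $\Psi(K)$ still has content less than $t$. We may thus repeat the construction, cycling through the three coordinate planes. Let $\Phi$ be the composition of $N$ complete cycles.

The cofactor matrix of (11) is $\operatorname{diag}(\operatorname{cof}H,\det H)$. It is symmetric with eigenvalues in $[0,1]$, and $\det H\le1/2$. If it preserves the length of a vector, then it fixes that vector, and the vector is orthogonal to $e_3$. No nonzero vector can therefore keep its length through the three cofactor matrices of a cycle. By compactness, their product has operator norm at most an absolute constant $q<1$.

Let $s_1\ge s_2\ge s_3$ be the singular values of $\nabla\Phi$ at a point of $K$. Then $s_1\le1$ and $s_2^2\le s_1s_2=|\operatorname{cof}\nabla\Phi|_\infty\le q^N$. Hence $|\nabla\Phi|^2\le1+2q^N$. Choose $N$ large, and then $t$ small. $\square$

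*Proof of Theorem 7(i).* We follow the blow-up method of [12]. The energy densities satisfy

$$
\mu_\varepsilon:=\frac\varepsilon2|\sigma_\varepsilon|^2+\frac1{2\varepsilon}\mathbf 1_{\Omega_\varepsilon}\ \ge\ |\sigma_\varepsilon|+\frac1{2\varepsilon}\mathbf 1_{\Omega_\varepsilon\setminus\Omega_\varepsilon^-}.
\tag{12}
$$

This gives compactness. Along a subsequence realizing the lower limit, let $\mu_\varepsilon\overset{*}{\rightharpoonup}\mu$. Then $|\sigma|\le\mu$, and the lower limit equals $\mu(\mathbb R^3)$. The set

$$
Z=\operatorname{supp}f\cup\Big\{x:\limsup_{r\to0}r^{-2}\mu(B(x,r))>0\Big\}
$$

has sigma-finite $\mathcal H^2$ measure. We estimate $\mu$ on $Z\setminus S_\sigma$, outside $Z$, and on $S_\sigma$.

• *On $Z\setminus S_\sigma$.* Split this set into a rectifiable part and a purely unrectifiable part. By the maximality of $S_\sigma$, the restriction of $|\sigma|$ to the first part is carried by an $\mathcal H^2$-null set. The result of [6] shows that $\sigma$ has rank at most one on both parts. Hence $|\sigma|_1=|\sigma|\le\mu$ there.

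• *Outside $Z$.* Let $x\notin Z$ and $m<r$. Take a maximal $2m$-separated subset of $\Omega_\varepsilon^-\cap\overline B(x,r)$. The open balls of radius $m$ around its points are disjoint and lie in $\Omega_\varepsilon\cap B(x,2r)$. The content of $\Omega_\varepsilon^-\cap\overline B(x,r)$ is therefore at most

$$
\frac Cm\,|\Omega_\varepsilon\cap B(x,2r)|\le\frac{2C\varepsilon}m\,\mu_\varepsilon(B(x,2r)).
$$

Fix $\delta>0$. For $r$ small and then $\varepsilon$ small, Lemma 8 applies after rescaling. It gives $\Phi$ with $|\Phi-\mathrm{id}|\le\delta r$ on $B(x,r)$ and $|\nabla\Phi|\le1+\delta$ on $\Omega_\varepsilon^-\cap B(x,r)$.

Let $\chi\in C_c^\infty(B(x,r))$ satisfy $0\le\chi\le1$, $\chi=1$ on $\overline B(x,r/2)$ and $|\nabla\chi|\le3/r$. Let $E$ be symmetric with $|E|_\infty\le1$. We test the equation $\operatorname{div}\sigma_\varepsilon=0$, which holds in $B(x,r)$, with $\chi E(\Phi-\mathrm{id})$. Letting $\varepsilon\to0$ yields

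$$
\int\chi\,E:d\sigma\le\int\chi\,d\mu+4\delta\,\mu(\overline B(x,r)).
\tag{13}
$$

For $\mu$-almost every $x$, there are arbitrarily small radii with $\mu(\overline B(x,r))\le16\,\mu(\overline B(x,r/2))$. Indeed, otherwise $\mu(B(x,r))=O(r^4)$, which happens only on a $\mu$-null set. At a Lebesgue point of $d\sigma/d\mu$, divide (13) by $\int\chi\,d\mu$, let $r\to0$ along these radii, and let $\delta\to0$. We obtain $E:\frac{d\sigma}{d\mu}(x)\le1$. Thus $|\sigma|_1\le\mu$ outside $Z$.

• *On $S_\sigma$.* Fix $x\in S_\sigma\setminus\operatorname{supp}f$ at which (10) holds for both $\sigma$ and $\mu$, with densities $\tau$ and $\mu'$. Choose coordinates with $P_x=\{y_3=0\}$.

Blowing up at scale $r$ replaces $(\Omega_\varepsilon,\sigma_\varepsilon,\varepsilon,m)$ by $\big((\Omega_\varepsilon-x)/r,\ r\sigma_\varepsilon(x+r\,\cdot),\ \varepsilon/r,\ m/r\big)$, and it preserves (12). A diagonal argument gives rescaled objects $(\Omega_j,\sigma_j,\mu_j,\varepsilon_j,m_j)$ with $\varepsilon_j\to0$, $m_j/\varepsilon_j\to\kappa$, $\operatorname{div}\sigma_j=0$ in $B(0,4)$, and

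$$
\sigma_j\overset{*}{\rightharpoonup}\tau\,\mathcal H^2\llcorner P_x,\qquad\mu_j\overset{*}{\rightharpoonup}\mu'\,\mathcal H^2\llcorner P_x\qquad\text{in }B(0,4).
$$

Let $\zeta\in C_c^\infty(-1,1)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ near $0$. Define plane stresses on $Y$ by

$$
(\bar\sigma_j)_{\alpha\beta}=\int\zeta(y_3)\,(\sigma_j)_{\alpha\beta}\,dy_3,\qquad\alpha,\beta\in\{1,2\}.
$$

They are bounded in $L^1(Y)$ and tend to $\tau$ in the sense of distributions. Their divergence has components $\int\zeta'(\sigma_j)_{\alpha3}\,dy_3$. These tend to $0$ in $L^1(Y)$, since $\mu_j$ concentrates on $P_x$.

For almost every $y'$ with $\bar\sigma_j(y')\ne0$, the vertical line through $y'$ meets $\Omega_j^-$ at a height in $(-1,1)$. Consider the maximal interval of this line in $\Omega_j$ that contains such a point. If its length is less than $1$, its two ends provide a total length $2m_j$ in $\Omega_j\setminus\Omega_j^-$, at heights in $(-2,2)$. The remaining points $y'$ form a set of area at most $|\Omega_j\cap(Y\times(-2,2))|=O(\varepsilon_j)$. By (12),

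$$
\mu_j\big(\overline Y\times[-2,2]\big)\ge\int_Y|\bar\sigma_j|+\kappa\,|\{\bar\sigma_j\ne0\}|-o(1).
$$

Proposition 4 gives $\mu'\ge g(\tau)$.

Together, the three estimates give $\mu(\mathbb R^3)\ge\mathcal E(\sigma)$. $\square$

### 4.4. The upper bound

We first approximate $\sigma$ by frames in exact equilibrium, and then thicken them. A *truss* is a finite sum of bars with constant forces. The next lemma adapts duality arguments from the theory of Michell trusses [9].

**Lemma 9.** *(i) Let $Q$ be a compact convex set with nonempty interior. Every balanced measure $f_j$ on $Q$ is the divergence of a stress measure $\zeta_j$ supported in $Q$. If $f_j\overset{*}{\rightharpoonup}0$, one can arrange that $|\zeta_j|(Q)\to0$.*

*(ii) Let $\sigma$ be a stress measure with compact support in $D$, whose divergence is a finite sum of point forces. Then there are trusses $T_j$ in $D$ with*

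$$
\operatorname{div}T_j=\operatorname{div}\sigma,\qquad T_j\overset{*}{\rightharpoonup}\sigma,\qquad\limsup_j\operatorname{cost}(T_j)\le|\sigma|_1(D).
$$

*Proof.* (i): Write $e(u)$ for the symmetric gradient. By Korn's inequality in $L^4$ and Morrey's embedding, the fields $u\in C^1(Q)$ with $|e(u)|\le1$ form a relatively compact subset of $C(Q)$ modulo rigid motions. The supremum of $\langle f_j,u\rangle$ over these fields is therefore finite, and it tends to $0$ if $f_j\overset{*}{\rightharpoonup}0$. The Hahn–Banach and Riesz theorems give $\zeta_j$ with this supremum as its mass.

(ii): Fix symmetric fields $\phi_1,\dots,\phi_N\in C(\overline D)$, and put

$$
L\sigma=\Big(-\operatorname{div}\sigma,\ \int\phi_1:d\sigma,\ \dots,\ \int\phi_N:d\sigma\Big).
$$

This belongs to the product of the space of finitely supported loads in $D$ with $\mathbb R^N$. Let $\Lambda$ be a linear form on this product such that $\Lambda(LT)\le\operatorname{cost}(T)$ for all trusses $T$ in $D$. We claim that $\Lambda(L\sigma)\le|\sigma|_1(D)$.

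The form $\Lambda$ is given by a function $u:D\to\mathbb R^3$ and a linear combination $\phi$ of the $\phi_i$. Testing with single bars gives

$$
\Big|(u(y)-u(x))\cdot t+\int_{[x,y]}\phi\,t\cdot t\,d\mathcal H^1\Big|\le|y-x|,\qquad t=\frac{y-x}{|y-x|}.
\tag{14}
$$

Use (14) with $y=x_0+\delta e_k$, $k=1,2,3$, and with $x$ near $x_0$. It shows that $u$ is bounded near $x_0$ and that $\limsup_{x\to x_0}|u(x)-u(x_0)|\le C\delta$. Hence $u$ is continuous.

Inequality (14) passes to the mollifications $u_r,\phi_r$, so $|e(u_r)+\phi_r|_\infty\le1$ near $\operatorname{supp}\sigma$. Consequently

$$
\Lambda(L\sigma)=\lim_{r\to0}\int(e(u_r)+\phi_r):d\sigma\le|\sigma|_1(D).
$$

Applying the claim to all forms that vanish on the images of trusses shows that $L\sigma$ is such an image. The Hahn–Banach theorem then gives $\inf\{\operatorname{cost}(T):LT=L\sigma\}\le|\sigma|_1(D)$. Finally, let the $\phi_i$ run through a dense sequence. $\square$

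**Lemma 10.** *For every $\sigma\in\mathcal M(f)$, there are frames $\sigma_j\in\mathcal M(f)$, supported in $D$, with $\sigma_j\overset{*}{\rightharpoonup}\sigma$ and $\limsup_j\operatorname{cost}(\sigma_j)\le\mathcal E(\sigma)$.*

*Proof.* For a stress measure $\sigma'$, set

$$
\mathcal E^+(\sigma')=\inf_W\big(\operatorname{cost}(W)+|\sigma'-W|_1(\mathbb R^3)\big),
$$

where $W$ ranges over finite sums of walls. Let $\gamma=(|\tau|_1-g(\tau))\,\mathcal H^2\llcorner S_\sigma$. By (5), this measure is nonnegative, and $\mathcal E(\sigma)=|\sigma|_1(\mathbb R^3)-\gamma(\mathbb R^3)$. Fix $\eta\in(0,1/2)$.

• *Insertion of gussets.* For $\gamma$-almost every $x$, we have $x\notin\operatorname{supp}f$, the plane stress $\tau=\tau(x)$ is invertible, and (10) holds for $\sigma$, $|\sigma|_1$ and $\gamma$. Choose $\theta\in(0,1]^2$ with $G(\tau,\theta)=g(\tau)$.

Let $\pi_r$ be the divergence-free measure obtained by placing the pattern (2), with period $r^2$, on the plane $x+P_x$. At scale $r$, the blow-ups of $\pi_r$ and $|\pi_r|_1$ have the same limits as those of $\sigma$ and $|\sigma|_1$.

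Write $B_r=\overline B(x,r)$. Let $\chi$ be the rescaling to $B_r$ of a fixed cutoff with values in $[0,1]$, so that $\chi=1$ on $B_{(1-\eta)r}$. The divergence of $\chi(\pi_r-\sigma)$ is the balanced measure $(\pi_r-\sigma)\nabla\chi$, and its blow-ups tend to $0$. By Lemma 9(i), there is $\zeta_r$, supported in $B_r$ and of mass $o(r^2)$, such that

$$
\beta=\chi(\pi_r-\sigma)+\zeta_r
$$

is divergence-free.

Let $W$ be the sum of the gussets of $\pi_r$ contained in $B_{(1-\eta)r}$. By (3),

$$
|W|_1(B_r)-\operatorname{cost}(W)=(1-\eta)^2\gamma(B_r)+o(r^2).
$$

Since $|\chi\pi_r-W|_1=\chi|\pi_r|_1-|W|_1$, we obtain, for all small $r$,

$$
\operatorname{cost}(W)+|\sigma+\beta-W|_1(B_r)\le|\sigma|_1(B_r)-(1-2\eta)\gamma(B_r),
$$

and also $|\beta|_1(B_r)\le3|\sigma|_1(B_r)$.

By the Vitali–Besicovitch theorem, finitely many disjoint balls of this kind, with radii below $\eta$, cover all but $\eta$ of the mass of $\gamma$. Add the corresponding measures $\beta$ to $\sigma$, and call the result $\sigma^\eta$. Each $\beta$ has zero integral, being divergence-free with compact support. Hence, as $\eta\to0$,

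$$
\sigma^\eta\overset{*}{\rightharpoonup}\sigma,\qquad-\operatorname{div}\sigma^\eta=f,\qquad\limsup\mathcal E^+(\sigma^\eta)\le\mathcal E(\sigma).
\tag{15}
$$

• *Return to the interior of $D$.* We may assume that $0\in D$. Choose $t=t(\eta)<1$ tending to $1$ such that $t\operatorname{supp}\sigma^\eta\subset D$. Replace $\sigma^\eta$ by $t$ times its push-forward under $x\mapsto tx$. This does not increase $\mathcal E^+$, and it replaces $f$ by its push-forward.

By Lemma 9(i), the original load is restored by adding a measure of vanishing mass with compact support in $D$. Thus (15) can be achieved with $\operatorname{supp}\sigma^\eta\subset D$, and with all the walls used lying in $D$.

• *Replacement of the remainder by bars.* Let $W$ be the sum of these walls. The divergence of $\sigma^\eta-W$ consists of finitely many point forces and uniform loads on segments. By Lemma 5, there is a frame $T$ in $D$, of cost at most $\eta$, such that $\operatorname{div}(\sigma^\eta-W-T)$ consists of point forces only.

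Approximate $\sigma^\eta-W-T$ by trusses $T_j$, using Lemma 9(ii). A diagonal sequence of the frames $W+T+T_j$ has the required properties. $\square$

**Lemma 11.** *For every frame $\sigma\in\mathcal M(f)$ supported in $D$, there are admissible pairs with $\sigma_\varepsilon\overset{*}{\rightharpoonup}\sigma$ and $\limsup\mathcal E_\varepsilon(\Omega_\varepsilon,\sigma_\varepsilon)\le\operatorname{cost}(\sigma)$.*

*Proof.* Write $\sigma=\sum\sigma_i$, with $\sigma_i=F_i\,\mathcal H^{d_i}\llcorner S_i$ and $d_i\in\{1,2\}$. Cutting and merging pieces does not increase the cost. We may thus assume that two pieces of the same dimension intersect in a set of lower dimension, and that $a_i=\max|F_i|>0$.

Fix $\eta>0$. After subdividing the bars, we have

$$
\sum_ia_i\mathcal H^{d_i}(S_i)+\kappa\sum_{d_i=2}\mathcal H^2(S_i)\le\operatorname{cost}(\sigma)+\eta .
\tag{16}
$$

• *Thickening.* Let $\upsilon_i$ be the uniform probability measure on a centered set normal to $S_i$. This set is a segment of length $\varepsilon a_i$ for a wall, and a disk of area $\varepsilon a_i$ for a bar. Put $k_i=\upsilon_i*\varphi_{\eta\varepsilon}$ for a wall and $k_i=\upsilon_i*\varphi_{\eta\sqrt\varepsilon}$ for a bar. The kernel $k_i$ is supported in the centered ball of radius

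$$
R_i=\varepsilon\,(a_i/2+\eta)\quad\text{or}\quad R_i=\sqrt\varepsilon\,\big(\sqrt{a_i/\pi}+\eta\big),
$$

respectively. The fields $\sigma_i*k_i$ are bounded by $1/\varepsilon$, and the supports of any two of them intersect in volume $o(\varepsilon)$. Therefore

$$
\varepsilon\int\Big|\sum_i\sigma_i*k_i\Big|^2\le\sum_ia_i\mathcal H^{d_i}(S_i)+o(1).
\tag{17}
$$

• *Equilibrium at the junctions.* Let $r=\varepsilon^{3/4}$. The function $h_i=\varphi_r-k_i$ is even and has zero integral, so the loads $h_ie_k$, $k=1,2,3$, are balanced. For small $\varepsilon$, they are supported in the ball of radius $r$ for a wall, and of radius $R_i$ for a bar.

The Sobolev–Korn inequality on a ball is scale invariant. It provides stresses $\Theta_{ik}$ supported in the same ball, with

$$
\operatorname{div}\Theta_{ik}=h_ie_k,\qquad\|\Theta_{ik}\|_{L^2}^2\le C\|h_i\|_{L^{6/5}}^2 .
$$

The last quantity is $O(1/\varepsilon)$ for a wall and $O(1/r)$ for a bar. Set

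$$
\sigma_\varepsilon=\sum_i\sigma_i*k_i+\sum_{i,k}(\operatorname{div}\sigma_i)_k*\Theta_{ik}.
$$

Then $\operatorname{div}\sigma_\varepsilon=\sum_i\operatorname{div}\sigma_i*\varphi_r=-f_\varepsilon$.

For a bar, the correction has squared $L^2$ norm $O(1/r)$. For a wall, $|\operatorname{div}\sigma_i|$ gives mass $O(r)$ to each ball of radius $r$. By the Cauchy–Schwarz inequality, the correction then has squared $L^2$ norm $O(r/\varepsilon)$. Both bounds are $o(1/\varepsilon)$, so $\sigma_\varepsilon$ also satisfies (17).

• *The nominal shape.* The field $\sigma_\varepsilon$ is supported in the union $K_\varepsilon$ of the closed $R_i$-neighborhoods of the pieces and the closed $r$-neighborhoods of the edges of the walls. Since $m=O(\varepsilon)$,

$$
\big|K_\varepsilon+\overline B(0,m)\big|\le\varepsilon\sum_ia_i\mathcal H^{d_i}(S_i)+2m\sum_{d_i=2}\mathcal H^2(S_i)+C\eta\varepsilon+o(\varepsilon),
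$$

where $C$ does not depend on $\eta\le1$. Choose a smooth open set $\Omega_\varepsilon\subset D$ that contains this compact set and exceeds its volume by $o(\varepsilon)$. Then $K_\varepsilon\subset\Omega_\varepsilon^-$, so the pair is admissible.

By (16) and (17), its energy is at most $\operatorname{cost}(\sigma)+C\eta+o(1)$. Since $|K_\varepsilon|=O(\varepsilon)$, the corrections tend to $0$ in $L^1$, and $\sigma_\varepsilon\overset{*}{\rightharpoonup}\sigma$. It remains to let $\eta$ tend to $0$ slowly. $\square$

*Proof of Theorem 7(ii) and (iii).* The weak-$*$ topology is metrizable on bounded sets of measures on $\overline D$. Statement (ii) thus follows from Lemmas 10 and 11, a diagonal argument, and (i).

The set $\mathcal M(f)$ is nonempty by Lemma 9(i). By (ii), the upper limit of $\inf\mathcal E_\varepsilon$ is at most $\inf\mathcal E<\infty$. By (i), any sequence of almost minimizing pairs has a subsequence whose stresses converge to some $\sigma$, with $\mathcal E(\sigma)$ at most the lower limit of their energies. This proves (iii), in view of Proposition 6. $\square$

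## 5. An exactly solvable test case

Suppose that $D$ contains the square $\overline Y\times\{0\}$. Let $\tau$ be a diagonal plane stress with $\det\tau\ne0$. We load the edges of the square by

$$
f=-\operatorname{div}\big(\tau\,\mathcal H^2\llcorner(Y\times\{0\})\big).
$$

**Corollary 12.** *For this load, under the assumptions of Theorem 7, $\min_{\mathcal M(f)}\mathcal E=g(\tau)$. The cost $|\tau|+\kappa$ of a solid uniform plate is optimal if and only if $\kappa\le\kappa_1$. The Michell cost $|\tau|_1$ is not optimal for any finite $\kappa$.*

*Proof.* The measure $\tau\,\mathcal H^2\llcorner(Y\times\{0\})$ gives $\min\mathcal E\le g(\tau)$.

Let $(\Omega,\sigma)$ be an admissible pair, and let $\bar\sigma$ be the vertical integral of the in-plane components of $\sigma$. Every vertical line that meets $\Omega^-$ has length at least $2m$ in $\Omega\setminus\Omega^-$. Hence (12) gives

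$$
\mathcal E_\varepsilon(\Omega,\sigma)\ge\int_{\mathbb R^2}|\bar\sigma|+\frac m\varepsilon\,|\{\bar\sigma\ne0\}| .
$$

The field $\bar\sigma$ has compact support and the same divergence as a mollification of $\tau\mathbf 1_Y$. The sum of its integer translates therefore belongs to $\Sigma(\tau)$. Passing to this sum increases neither term, when both are counted per cell.

By (5), the right-hand side is at least $g(\tau)$, computed with $m/\varepsilon$ in place of $\kappa$. Theorem 7(iii) now gives $\min\mathcal E\ge g(\tau)$.

The statement on the plate follows from Remark 1. Finally, $G(\tau,(t,t))=|\tau|_1-t(|\tau|_1-|\tau|)+\kappa t^2$ is less than $|\tau|_1$ for small $t>0$. $\square$

**Example 1.** Under unit equibiaxial tension or unit pure shear,

$$
\min\mathcal E=
\begin{cases}
\sqrt2+\kappa&\text{if }\kappa\le1-1/\sqrt2,\\[3pt]
2-\dfrac{(1-1/\sqrt2)^2}{\kappa}&\text{if }\kappa\ge1-1/\sqrt2 .
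\end{cases}
$$

Beyond the threshold, this value is approached by grids of bars whose gussets cover the fraction $(1-1/\sqrt2)^2/\kappa^2$ of the square. When $|\tau_1|\ne|\tau_2|$, there is also an intermediate range $\kappa_1<\kappa<\kappa_2$, in which the gussets merge into slats.

**Remark 3.** The assumption $\nu=0$ enters the three-dimensional lower bound twice. Lemma 8 controls the Frobenius norm, and deleting the out-of-plane components of a stress must not increase its energy. We have not proved Theorem 7 for $\nu\ne0$. We do not know whether the planar density (1) remains the correct surface density in that case.

## References

[1] G. Alberti, M. Csörnyei and D. Preiss, *Structure of null sets in the plane and applications*, European Congress of Mathematics, EMS (2005), pp. 3–22.

[2] G. Allaire and C. Dapogny, *A linearized approach to worst-case design in parametric and geometric shape optimization*, hal-00918896v1 (2013); Math. Models Methods Appl. Sci., 24 (2014).

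[3] G. Allaire and R. V. Kohn, *Optimal design for minimum weight and compliance in plane stress using extremal microstructures*, European J. Mech. A Solids, 12 (1993), pp. 839–878.

[4] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press (2000).

[5] D. Andreakis, F. Iurlano and F. Rindler, *Shape optimization of light structures with general Hooke's laws*, arXiv:2609.08732.

[6] A. Arroyo-Rabasa, G. De Philippis, J. Hirsch and F. Rindler, *Dimensional estimates and rectifiability for measures satisfying linear PDE constraints*, Geom. Funct. Anal., 29 (2019), pp. 639–658.

[7] J.-F. Babadjian, F. Iurlano and F. Rindler, *Shape optimization of light structures and the vanishing mass conjecture*, Duke Math. J., 172 (2023), pp. 43–103.

[8] G. Bouchitté, *Optimization of light structures: the vanishing mass conjecture*, in Homogenization, 2001 (Naples) (2003); arXiv:2001.02022.

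[9] G. Bouchitté, W. Gangbo and P. Seppecher, *Michell trusses and lines of principal action*, Math. Models Methods Appl. Sci., 18 (2008), pp. 1571–1603.

[10] L. Caffarelli and Y. Y. Li, *A Liouville theorem for solutions of the Monge–Ampère equation with periodic data*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 21 (2004), pp. 97–120.

[11] A. Cherkaev and G. Dzierżanowski, *Three-phase plane composites of minimal elastic stress energy: high-porosity structures*, Int. J. Solids Struct., 50 (2013).

[12] I. Fonseca and S. Müller, *Quasi-convex integrands and lower semicontinuity in $L^1$*, SIAM J. Math. Anal., 23 (1992), pp. 1081–1098.

[13] L. Gennaioli and F. Rindler, *Concentration phenomena and the Vanishing Mass Conjecture*, arXiv:2608.20899.

[14] L. V. Gibiansky and O. Sigmund, *Multiphase composites with extremal bulk modulus*, J. Mech. Phys. Solids, 48 (2000), pp. 461–498.

[15] R. V. Kohn and G. Strang, *Optimal design and relaxation of variational problems, I–III*, Comm. Pure Appl. Math., 39 (1986).

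[16] Y. Y. Li, *Some existence results for fully nonlinear elliptic equations of Monge–Ampère type*, Comm. Pure Appl. Math., 43 (1990), pp. 233–271.

[17] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press (1995).

[18] A. G. M. Michell, *The limits of economy of material in frame-structures*, Phil. Mag., 8 (1904), pp. 589–597.

[19] V. Nesi, *Bounds on the effective conductivity of two-dimensional composites made of $n\ge3$ isotropic phases in prescribed volume fraction: the weighted translation method*, Proc. Roy. Soc. Edinburgh Sect. A, 125 (1995), pp. 1219–1239.

[20] H. Olbermann, *Michell truss type theories as a $\Gamma$-limit of optimal design in linear elasticity*, Adv. Calc. Var., 15 (2022).

[21] D. Serre, *Divergence-free positive symmetric tensors and fluid dynamics*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 35 (2018), pp. 1209–1234.

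[22] O. Sigmund, *Manufacturing tolerant topology optimization*, Acta Mech. Sin., 25 (2009), pp. 227–239.

[23] O. Sigmund, N. Aage and E. Andreassen, *On the (non-)optimality of Michell structures*, Struct. Multidisc. Optim., 54 (2016), pp. 361–373.

[24] F. Wang, B. S. Lazarov and O. Sigmund, *On projection methods, convergence and robust formulations in topology optimization*, Struct. Multidisc. Optim., 43 (2011), pp. 767–784.

[25] J. Wang, N. Aage and O. Sigmund, *Sensitivity hot spot penalization: a robust topology optimization framework against first-order worst-case perturbations*, arXiv:2608.30499.

[26] *Optimal fillings and the $\Gamma$-limit of light structures*, preprint, arXiv:2612.48733.
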